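# The minimax bias of anchored estimators of a normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anchoring has been proposed as a way of estimating a population that forms a minority of the data. We determine how accurate it can be. The target is a $v$-variate normal law with unknown mean and covariance. We observe a sample of size $n$ with known contamination rate $\epsilon<1$, together with $k$ anchors drawn from the target independently of the sample. When $k$, $v/k$ and $n/v$ all diverge, the minimax Mahalanobis error at any fixed confidence level tends to $b(\epsilon)=1/\sigma-\sigma$, where $\sigma e^{-(1-\sigma^2)/2}=1-\epsilon$. Any error above $b(\epsilon)$ is attained with a number of anchors, or of random starts, that does not depend on $v$. Any error below it requires linearly many anchors or, without anchors, exponentially many candidates. For every $k\ge1$, at fixed confidence of at least 90% and with $n/v$ large enough, the minimax error has order $\min\{\epsilon/(1-\epsilon),\sqrt{v/k}\}$. Our estimators are not designed to be computationally efficient.

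**Key words:** Anchoring; List Decoding; Mahalanobis Distance; Minimax Bias; Wild Trimming

## 1 Introduction

A translation equivariant estimator of location cannot resist a majority of outliers (Lopuhaä and Rousseeuw, 1991). Yet a method that extracts clusters one at a time must do so, because each cluster sees all the others as contamination. Write $P_\theta$ for the $v$-variate normal law with parameter $\theta=(\mu,\Sigma)$, where $\Sigma$ is positive definite. Let $x_1,\dots,x_n$ be independent observations from

$$G=\gamma P_\theta+\epsilon G_1,\qquad \gamma=1-\epsilon,\quad 0<\epsilon<1, \tag{1}$$

where $G_1$ is arbitrary. The error of an estimate $T$ of $\mu$ is the Mahalanobis distance

$$\|T-\mu\|_\Sigma=\{(T-\mu)'\Sigma^{-1}(T-\mu)\}^{1/2}. \tag{2}$$

To handle $\epsilon\ge1/2$, Cerioli et al. (2019) identify the target through an *anchor*, a point that ideally is a draw from $P_\theta$. They fit a heavily trimmed estimator to a subset whose convex hull contains the anchor, and in practice they obtain anchors from random starts. Their theory asks whether the estimate remains bounded. It leaves open how small the bound can be, and how much could be gained from more anchors, more starts or a different estimator.

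The closest quantitative results come from learning theory. There, estimation with trusted points is called semi-verified, and estimation by a list of candidates is called list decoding (Charikar et al., 2017). When $\Sigma$ is known, lists of length $O(1/\gamma)$ have optimal error of order $\sqrt{\log(1/\gamma)}$ for small $\gamma$ (Diakonikolas et al., 2018). Chen et al. (2025) show that, still with $\Sigma$ known, any positive error is attainable with a list length, or a number of trusted points, independent of $v$.

Less is known when $\Sigma$ is unknown, as it is in cluster analysis. Charikar et al. (2017, Lemma 7.1) prove a Euclidean lower bound that implies error (2) at least of order $\sqrt{\log(1/\gamma)}$. Ivkov and Kothari (2022) give an algorithm, running in polynomial time for fixed $\gamma$, whose list has dimension-free length and error polynomial in $1/\gamma$. They also note that a polynomial loss is unavoidable for variances. Diakonikolas et al. (2023) give a spectral method for the covariance. We know of no sharp result for error (2).

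Our aim is to find the exact limit. Define $\sigma\in(0,1)$ and $b(\epsilon)$ by

$$\sigma e^{-(1-\sigma^2)/2}=1-\epsilon,\qquad b(\epsilon)=\frac1\sigma-\sigma. \tag{3}$$

Suppose that $\epsilon$ is known and that $k$ anchors are drawn from $P_\theta$ independently of the sample. We prove that every error above $b(\epsilon)$ is attainable with $k=O(1)$ and $n=O(v)$. No error below $b(\epsilon)$ is attainable with $k=o(v)$, however large $n$ is. Thus (3) plays for anchored estimators the role that the minimax bias curve of Huber (1964) plays for ordinary ones, but it is finite for all $\epsilon<1$. We also find the order of the error for each $k$, including the single anchor of Cerioli et al. (2019).

The lower bound uses the construction of Charikar et al. (2017), tuned to loss (2). The main work is to show that no other contamination is worse. We do so by proving that the accuracy of a proposed centre can be certified from a bounded number of linear measurements of $\mu$.

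We set up the problem in §2, prove the lower bounds in §3 and construct the estimator in §4. In §5 we combine the bounds and treat random starts. The assumptions are discussed in §6.

## 2 Anchored estimation

### 2.1 The minimax error

The anchors $z_1,\dots,z_k$ are independent draws from $P_\theta$, independent of the sample. In particular, $G_1$ may depend on $\theta$ but not on the anchors. An *anchored estimator* $T$ is any function of the sample and the anchors, possibly randomized. For $0<\delta<1$, let $B=B(\epsilon,\delta;v,n,k)$ be the infimum of those $r$ for which some anchored estimator satisfies

$$\Pr(\|T-\mu\|_\Sigma>r)\le\delta\qquad\text{for all }\theta\text{ and }G_1. \tag{4}$$

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The function

$$\psi(s)=se^{-(1-s^2)/2}=s\phi(1)/\phi(s)$$

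increases from 0 to 1 on $(0,1)$, so (3) defines $\sigma$ uniquely.

With $a=1-\sigma^2$ we have $(1-a)^2\le(1-a)e^{-a}=\gamma^2\le1-a$. Hence $\epsilon\le a\le2\epsilon$. Since also $\gamma\le\sigma\le\sqrt e\,\gamma$ and $b(\epsilon)=a/\sigma$,

$$\max\{\epsilon,\ e^{-1/2}\epsilon/\gamma\}\le b(\epsilon)\le2\epsilon/\gamma. \tag{5}$$

### 2.2 Plausible populations

Let $\mathcal A_m$ consist of the Boolean combinations of at most $m$ sets $\{x:q(Lx)\ge0\}$, where each $L$ is an $m\times v$ matrix and each $q$ is a polynomial of degree at most two. This class is affine invariant.

Let $\hat G$ be the empirical distribution of the sample and let $\zeta>0$. A parameter $\tilde\theta$ with rational entries is *plausible* if

$$\gamma P_{\tilde\theta}(A)\le\hat G(A)+\zeta\qquad\text{for all }A\in\mathcal A_m.$$

If $\theta_1,\dots,\theta_j$ are plausible and $A_1,\dots,A_j\in\mathcal A_m$ are disjoint, then

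$$\sum_{i=1}^jP_{\theta_i}(A_i)\le\frac{1+j\zeta}{\gamma}. \tag{6}$$

Bounding the mass that competing candidates can claim in this way is an idea used, for known $\Sigma$, by Diakonikolas et al. (2018) and Chen et al. (2025).

A class of sets given by a fixed Boolean formula in boundedly many polynomial inequalities of bounded degree, with $p$ real parameters, has VC dimension $O(p)$ (Goldberg and Jerrum, 1995). So $\mathcal A_m$ has VC dimension at most $C_mv$. For a class of VC dimension $V$, the expectation of $\sup_A|\hat G(A)-G(A)|$ is $O(\sqrt{V/n})$ (Vershynin, 2018, Th. 8.3.23). Therefore, if the true $\theta$ is rational,

$$\Pr(\theta\text{ is plausible})\ge1-\delta\qquad\text{when }n\ge C(m,\zeta,\delta)\,v. \tag{7}$$

It suffices to prove (4) for rational $\theta$. Indeed, for fixed $n$, $k$ and $G_1$ the law of the data is continuous in $\theta$ in total variation, and Fatou's lemma extends (4) to all $\theta$. Every choice in §4 is then made from a countable set, and we take the first admissible element in a fixed enumeration. If no parameter is plausible, our estimators return $z_1$.

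## 3 Lower bounds for anchored estimators

For $s\in[\sigma,1)$ and a unit vector $u$, put

$$a=1-s^2,\qquad\beta=a/s=1/s-s,\qquad\theta_u=(\mu_u,\Sigma_u)=(au,\ I-auu').$$

This population is standard normal except along $u$, where it has mean $a$ and standard deviation $s$.

**Lemma 1** *We have $\gamma P_{\theta_u}\le P_{(0,I)}$ as measures. If $\|t-\mu_u\|_{\Sigma_u}\le r<\beta$, then $t\neq0$ and $u't/|t|\ge s(1-r/\beta)$.*

*Proof.* Completing the square shows that the density of $P_{\theta_u}$ with respect to $P_{(0,I)}$ is

$$\frac1{\psi(s)}\exp\Big\{-\frac{a(u'x-1)^2}{2s^2}\Big\}\le\frac1\gamma. \tag{8}$$

Write $t=yu+w$ with $w\perp u$. The squared error is $(y-a)^2/s^2+|w|^2$, so $y\ge s(\beta-r)$ and $|w|\le r$. The second claim follows because $s^2(\beta-r)^2+r^2\le\beta^2$. □

We may thus choose $G_1$ so that $G=P_{(0,I)}$ for every $u$, and the sample then carries no information about $u$. We do this throughout the section and draw $u$ uniformly from the unit sphere. For a fixed unit vector $e$, the variable $u'e$ is symmetric and its even moments are at most those of $N(0,1/v)$. Hence, for $\lambda,\tau\ge0$,

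$$\mathbb E\exp(\lambda u'e)\le\exp\{\lambda^2/(2v)\},\qquad\Pr(u'e\ge\tau)\le\exp(-v\tau^2/2). \tag{9}$$

**Theorem 1** *Let $0\le r<b(\epsilon)$. Suppose that a procedure returns at most $H$ points from a sample of any size and $k\ge0$ anchors. For some $\theta$ and $G_1$, the probability that one of these points has error at most $r$ does not exceed*

$$H\gamma^{-k}\exp\Big\{-\frac{v\sigma^2}{2}\Big(1-\frac r{b(\epsilon)}\Big)^2\Big\}.$$

*Proof.* Take $s=\sigma$. By Lemma 1, the joint law of $u$ and the data is at most $\gamma^{-k}$ times the law under which the anchors are standard normal and independent of $u$. Under the latter law the output is independent of $u$. Lemma 1, (9) and a union bound give the stated bound on average over $u$, and hence for some $u$. □

The next bound loses a constant factor but applies to all values of the parameters.

**Proposition 1** *If $\delta\le1/10$, then $B\ge\frac1{20}\min\{b(\epsilon),\sqrt{v/k}\}$ for all $\epsilon,v,n$ and $k\ge1$.*

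*Proof.* Choose $s$ so that $\beta=\min\{b(\epsilon),\frac1{10}\sqrt{v/k}\}$. Given an estimator $T$, put $e=T/|T|$, taking any unit vector if $T=0$. By Lemma 1, an error of at most $\beta/2$ implies $u'e\ge s/2$. It suffices to show that $p=\Pr(u'e\ge s/2)<0.9$.

Suppose first that $\beta<1$, so that $s>0.6$. The Kullback–Leibler divergence of $P_{\theta_u}$ from $P_{(0,I)}$ is

$$\{a^2-a-\log(1-a)\}/2\le\{a^2+a^2/(1-a)\}/2\le\beta^2.$$

The variational formula for this divergence and (9) give $\lambda\,\mathbb E(u'e)\le k\beta^2+\lambda^2/(2v)$ for every $\lambda>0$. Thus $\mathbb E(u'e)\le(2k\beta^2/v)^{1/2}<0.15$. Since $\mathbb E(u'e)\ge0.3p-(1-p)$, we obtain $p<0.9$.

Suppose now that $\beta\ge1$, so that $v\ge100k$ and $1/s\le2\beta$. Write the $v\times k$ matrix of anchors as $uy'+W$. Here $y$ has independent $N(a,s^2)$ entries, and $W$ is independent of $y$ with standard normal columns in $u^\perp$. Let $\Pi$ be the projection onto the span of the anchors. Then

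$$|\Pi u|^2=y'(yy'+W'W)^{-1}y\le y'(W'W)^{-1}y.$$

The inverse Wishart matrix $(W'W)^{-1}$ has mean $I/(v-k-2)$, and $a^2+s^2\le1$. So $\mathbb E|\Pi u|^2\le k/(v-k-2)$.

By (8), the conditional law of $u$ given the data is invariant under orthogonal maps that fix the anchors. Therefore

$$\mathbb E(u'e)^2\le\frac k{v-k-2}+\frac1{v-k}\le\frac{3k}v.$$

Markov's inequality gives $p\le12k/(vs^2)\le48\beta^2k/v\le0.48$. □

## 4 An estimator that attains the bound

The first anchor is used to find a rough estimate of $\theta$. The others are used to check and correct the centre along a few directions at a time.

### 4.1 A pilot estimate from one anchor

For $R\ge1$, call $\tilde\theta$ *$R$-close* to $\theta$ if $\|\tilde\mu-\mu\|_\Sigma\le R$ and $R^{-4}\Sigma\preceq\tilde\Sigma\preceq R^4\Sigma$.

**Lemma 2** *In any dimension, if $\tilde\theta$ is not $R$-close to $\theta$, then $\ell=dP_{\tilde\theta}/dP_\theta$ satisfies $P_\theta(\ell\ge1/2)\le9/R$.*

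*Proof.* Take $\theta=(0,I)$ and $\tilde\Sigma=\mathrm{diag}(s_i^2)$ with $s_1\ge s_2\ge\cdots$. Markov's inequality gives

$$P_\theta(\ell\ge1/2)\le\sqrt2\,\mathbb E\sqrt\ell=\sqrt2\prod_i\Big(\frac{2s_i}{1+s_i^2}\Big)^{1/2}\exp\Big\{-\frac{\tilde\mu_i^2}{4(1+s_i^2)}\Big\}. \tag{10}$$

If some $s_i$ lies outside $[R^{-2},R^2]$, this is at most $2/R$. Otherwise $|\tilde\mu|>R$, and there are two cases.

Suppose that $\sum_{i\ge2}\tilde\mu_i^2\ge R^2/2$, and put $w=(1+s_2^2)^{1/2}$. Each of the first two square-root factors in the product is at most $(2/w)^{1/2}$. So (10) is at most $2\sqrt2\,w^{-1}\exp\{-R^2/(8w^2)\}\le4/R$.

Suppose instead that $|\tilde\mu_1|>R/\sqrt2$. Write $\ell=\ell_1(Y)V$, where $Y$ is the first coordinate and $V\geq0$ is independent of $Y$ with mean one. For $|Y|\le|\tilde\mu_1|/2$,

$$\ell_1(Y)=\frac1{s_1}e^{-(Y-\tilde\mu_1)^2/(2s_1^2)}e^{Y^2/2}\le\frac{e^{Y^2/2}}{|Y-\tilde\mu_1|}\le\frac{2e^{Y^2/2}}{|\tilde\mu_1|}.$$

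We have $\Pr(e^{Y^2/2}\ge t)\le1/t$ for all $t>0$. Conditioning on $V$ gives

$$P_\theta(\ell\ge1/2)\le\Pr(|Y|>|\tilde\mu_1|/2)+4/|\tilde\mu_1|\le6/|\tilde\mu_1|\le9/R.\qquad\square$$

**Proposition 2** *Let $J=\lceil8/(\gamma\delta)\rceil$, $R=162/(\gamma\delta^2)$, $m\ge J^2$ and $\zeta\le1/J$. There is an estimator $\hat\theta$, based on the sample and $z_1$, with the following property. Given any sample for which $\theta$ is plausible, $\hat\theta$ is $R$-close to $\theta$ with probability at least $1-\delta$.*

*Proof.* For a rational matrix $L$ with linearly independent rows, let $f^L_\theta$ be the density of $Lx$ under $P_\theta$. Put

$$\Psi(\theta_1,\dots,\theta_j;L)=\int\max_{i\le j}f^L_{\theta_i}.$$

Start with one plausible parameter and a matrix with one row, so that $\Psi=1$. When the list has length $j$, add one plausible parameter and at most $j$ rows, provided that this can raise $\Psi$ by more than $\delta/4$. Otherwise stop.

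At length $j$ the matrix has at most $j^2$ rows. Let $i(x)$ be the first index maximizing $f^L_{\theta_i}(Lx)$. Then $\Psi=\sum_iP_{\theta_i}\{x:i(x)=i\}$, and for $j\le J$ these disjoint sets belong to $\mathcal A_m$. By (6), $\Psi\le2/\gamma$. A list of length $J$ would have $\Psi>1+(J-1)\delta/4\ge2/\gamma$. So the construction stops at some $j<J$. With the final list and matrix, set $\hat\theta=\theta_{i(z_1)}$.

Call $\theta_i$ *bad* if it is not $R$-close to $\theta$. For each bad $\theta_i$, closeness already fails for the laws of a single rational linear form. Append these forms to $L$, omitting linearly dependent ones, to obtain $\tilde L$. Bad parameters remain bad after projection by $\tilde L$.

Let $f=f_\theta^{\tilde L}$, and define $g$ by $g(\tilde Lx)=f^{\tilde L}_{\theta_{i(x)}}(\tilde Lx)$. This is legitimate because $i(x)$ depends only on $Lx$. Integrating out the appended coordinates gives $\int g=\Psi(\theta_1,\dots,\theta_j;L)$. Since the construction has stopped,

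$$\int\max(f,g)\le\Psi(\theta_1,\dots,\theta_j,\theta;\tilde L)\le\int g+\delta/4.$$

Hence $\int(f-g)_+\le\delta/4$, and the event $g(\tilde Lz_1)<f(\tilde Lz_1)/2$ has probability at most $\delta/2$.

Outside this event, a bad $\theta_i$ can be selected only if $f^{\tilde L}_{\theta_i}\ge f/2$ at $\tilde Lz_1$. By Lemma 2, this happens for some bad $\theta_i$ with probability at most $9J/R\le\delta/2$. □

### 4.2 Certifying a centre

The next result produces the constant in (3). It shows that a long sequence of populations, each displaced in a new direction, claims total mass at least $1/\psi(s)-o(1)$. By (8), the family of §3 claims at most $1/\psi(s)$.

**Proposition 3** *Let $0<s<1$ and $\kappa\ge1$. Suppose that $\theta_1,\dots,\theta_M$ satisfy $\kappa^{-2}I\preceq\Sigma_j\preceq\kappa^2I$, and that vectors $e_1,\dots,e_M$ satisfy*

$$e_j'\Sigma_je_j=1\ \text{ for all }j,\qquad e_i'\Sigma_je_j=0\ \text{ and }\ e_i'(\mu_i-\mu_j)\ge1/s-s\ \text{ for }i<j. \tag{11}$$

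*Put $h=M^{-9/10}$ and $\lambda=s\phi(1)$. There are disjoint sets $E_1,\dots,E_M\in\mathcal A_M$ with*

$$\sum_{j=1}^MP_{\theta_j}(E_j)\ge\frac{\phi(s+h)}\lambda\big(1-e^{-Mh\lambda}\big)-2\kappa^8M^{-1/5}. \tag{12}$$

*The right-hand side does not depend on $v$ and tends to $1/\psi(s)$ as $M\to\infty$.*

*Proof.* Define the slabs $A_i=\{x:s\le e_i'(x-\mu_i)\le s+h\}$ and the sets $E_j=A_j\setminus\bigcup_{i<j}A_i$. Fix $j$ and take all probabilities under $P_{\theta_j}$. Below, the indices $i$ and $l$ range over $1,\dots,j-1$.

By (11), $e_j'(x-\mu_j)$ is standard normal and independent of all the $e_i'x$. Thus

$$P_{\theta_j}(E_j)=\{\Phi(s+h)-\Phi(s)\}\ \mathbb E\prod_i(1-\mathbf 1_{A_i}). \tag{13}$$

On $A_i$ we have $e_i'(x-\mu_j)\ge1/s$. At distance $d$ from its mean, a normal density is at most $\phi(1)/d$, whatever its variance. Therefore

$$P_{\theta_j}(A_i)\le h\lambda. \tag{14}$$

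We now bound from below the probability of missing all the earlier slabs. Use the Cholesky representation

$$e_l'(x-\mu_j)=\sum_{i\le l}c_{li}W_i,$$

with independent standard normal $W_i$. Since $\kappa^{-4}\Sigma_l\preceq\Sigma_j\preceq\kappa^4\Sigma_l$, we have $\sum_ic_{li}^2\le\kappa^4$. Minimizing over $w$ in the span of $e_1,\dots,e_{l-1}$ and using (11), we also have

$$c_{ll}^2=\min_w(e_l-w)'\Sigma_j(e_l-w)\ge\kappa^{-4}\min_w(e_l-w)'\Sigma_l(e_l-w)=\kappa^{-4}.$$

Given $W_1,\dots,W_{l-1}$, the event $A_l$ confines $W_l$ to an interval of length $h/c_{ll}\le\kappa^2h$. Let $p_l$ be its conditional probability. The interval moves at speed $|c_{li}|/c_{ll}$ as $W_i$ varies, and $|\phi'|\le1$. Hence

$$p_l\le\kappa^2h,\qquad|\partial p_l/\partial W_i|\le\kappa^4h|c_{li}|\quad(i<l). \tag{15}$$

With $F_i=\prod_{l>i}(1-p_l)$, telescoping gives

$$\prod_i(1-p_i)-\prod_i(1-\mathbf 1_{A_i})=\sum_i\Big\{\prod_{l<i}(1-\mathbf 1_{A_l})\Big\}(\mathbf 1_{A_i}-p_i)F_i.$$

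In the $i$-th term, integrate over $W_i$ with all other variables fixed. The factor in braces is constant, and $\mathbf 1_{A_i}-p_i$ has mean zero. We may therefore subtract from $F_i$ its value at $W_i=0$.

By (15), $F_i$ is Lipschitz in $W_i$ with constant $D_i=\kappa^4h\sum_{l>i}|c_{li}|$. So the integral has absolute value at most

$$D_i\,\mathbb E_{W_i}\{(\mathbf 1_{A_i}+p_i)|W_i|\}\le D_i\kappa^2h\{\phi(1)+\phi(0)\mathbb E|W_i|\}\le D_i\kappa^2h.$$

The Cauchy–Schwarz inequality gives $\sum_i|c_{li}|\le\kappa^2\sqrt M$ for each $l$. Hence these bounds sum to at most $\kappa^8h^2M^{3/2}$.

Next, $\prod_i(1-p_i)\ge\exp(-\sum_ip_i)-\sum_ip_i^2$. Since $\mathbb Ep_i=P_{\theta_j}(A_i)$, Jensen's inequality with (14) and (15) yields

$$\mathbb E\prod_i(1-\mathbf 1_{A_i})\ge e^{-(j-1)h\lambda}-2\kappa^8h^2M^{3/2}.$$

The first factor in (13) lies between $h\phi(s+h)$ and $h$. Summing over $j$ and using $1-e^{-h\lambda}\le h\lambda$ proves (12). The limit follows from $h\to0$ and $Mh\to\infty$. □

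Write $\Pi_U$ for the Euclidean projection onto a subspace $U$.

**Proposition 4** *Let $r>b(\epsilon)$ and $\kappa\ge1$. There are $M$, $\zeta_0>0$ and $\rho>0$, depending only on $\epsilon,r,\kappa$, with the following property. Let $\mathcal P$ be a family of parameters with $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$ for which (6) holds, with $m\ge M$ and $\zeta\le\zeta_0$. For every $t\in\mathbb R^v$ there is a subspace $U(t)$ of dimension less than $M$ such that, for all $(\mu,\Sigma)\in\mathcal P$,*

$$|\Pi_{U(t)}(\mu-t)|\le\rho\quad\Longrightarrow\quad\|t-\mu\|_\Sigma\le r. \tag{16}$$

*Proof.* Choose $s<\sigma$ with $1/s-s<r$, and define $\rho$ by $r-3\kappa\rho=1/s-s$. Since $1/\psi(s)>1/\gamma$, we can choose $M$, and then $\zeta_0$, so that the right-hand side of (12) exceeds $(1+M\zeta_0)/\gamma$.

Translate so that $t=0$, and put $U_0=\{0\}$. If (16) fails for $U_{j-1}$, choose $\theta_j\in\mathcal P$ with $|\Pi_{U_{j-1}}\mu_j|\le\rho$ and $\|\mu_j\|_{\Sigma_j}>r$. Set

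$$d_j=\mu_j-\Pi_{U_{j-1}}\mu_j,\qquad e_j=\Sigma_j^{-1}d_j/\|d_j\|_{\Sigma_j},\qquad U_j=U_{j-1}+\mathrm{span}(e_j).$$

Here $\|d_j\|_{\Sigma_j}\ge r-\kappa\rho>0$. We have $e_j'\Sigma_je_j=1$, so $|e_j|\le\kappa$ and

$$e_j'\mu_j\ge\|d_j\|_{\Sigma_j}-\kappa\rho\ge r-2\kappa\rho.$$

For $i<j$, the vector $e_i$ lies in $U_{j-1}$ and is therefore orthogonal to $d_j$. Hence $e_i'\Sigma_je_j=0$ and $|e_i'\mu_j|\le\kappa\rho$. It follows that $e_i'(\mu_i-\mu_j)\ge r-3\kappa\rho$, so (11) holds.

If the construction produced $M$ parameters, (12) would contradict (6). So (16) holds for some $U_j$ with $j<M$. □

### 4.3 The procedure

Fix $r>b(\epsilon)$ and $\delta$. Take $J$ and $R$ from Proposition 2, put $\kappa=R^2$, and take $M,\zeta_0,\rho$ from Proposition 4. Let

$$N=\lfloor16\kappa^4/(3\rho^2)\rfloor+1,\qquad k_0=\lceil16NM\kappa^2/(\rho^2\delta)\rceil.$$

1. **Screening.** Form the set of plausible parameters with $m=\max(J^2,M)$ and $\zeta=\min(1/J,\zeta_0)$.

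2. **Standardization.** Compute $\hat\theta$ from $z_1$ and change coordinates so that $\hat\theta=(0,I)$. Let $\mathcal P$ consist of the plausible parameters with $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$. Set $t=0$.

3. **Checking.** Let $\bar z$ be the mean of $k_0$ unused anchors, and put $d=\Pi_{U(t)}(\bar z-t)$. If $|d|\le3\rho/4$, return $t$.

4. **Correction.** Otherwise replace $t$ by $t+d$ and repeat step 3. After $N$ unsuccessful checks, return $t$.

The output is mapped back to the original coordinates. At most $1+Nk_0$ anchors are used.

**Theorem 2** *For all $\epsilon,\delta\in(0,1)$ and $r>b(\epsilon)$ there is a constant $C=C(\epsilon,\delta,r)$ such that, in every dimension $v$, an anchored estimator satisfies (4) whenever $k\ge C$ and $n\ge Cv$.*

*Proof.* By (7) and Proposition 2, with probability at least $1-2\delta$ the true parameter is plausible and $\hat\theta$ is $R$-close to it. Condition on a sample and a first anchor for which this holds. In the new coordinates, $\theta\in\mathcal P$ and $|\mu|\le\kappa R\le\kappa^2$. Inequality (6) is unaffected by the change of coordinates, so Proposition 4 applies.

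At each check, let $\xi=\Pi_{U(t)}(\bar z-\mu)$. The anchors in $\bar z$ are independent of the past, so $\mathbb E|\xi|^2\le M\kappa^2/k_0$. With probability at least $1-\delta$, therefore, $|\xi|\le\rho/4$ at every check. Assume this.

At an unsuccessful check, $|\Pi_{U(t)}(\mu-t)|>\rho/2$. Hence

$$|t+d-\mu|^2=|t-\mu|^2-|\Pi_{U(t)}(\mu-t)|^2+|\xi|^2\le|t-\mu|^2-3\rho^2/16.$$

The squared distance is initially at most $\kappa^4$, so there cannot be $N$ unsuccessful checks. At the successful check, $|\Pi_{U(t)}(\mu-t)|\le\rho$, and (16) gives error at most $r$.

The total failure probability is at most $3\delta$. Replacing $\delta$ by $\delta/3$ completes the proof. □

The estimator can be made affine equivariant under joint transformations of the sample and the anchors. Scan the first half of the sample in order, keeping each observation that is affinely independent of those already kept. If $v+1$ are found, use them as a coordinate frame and apply the procedure to the second half. Otherwise return $z_1$. This last event has arbitrarily small probability when $n/v$ is large, and Theorem 2 applies conditionally on the frame.

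## 5 The minimax bias curve

### 5.1 Any number of anchors

**Theorem 3** *(i) Fix $\epsilon,\delta\in(0,1)$. If $k\to\infty$, $v/k\to\infty$ and $n/v\to\infty$, then $B\to b(\epsilon)$.*

*(ii) There is an absolute constant $C_0$ such that, for all $\epsilon\in(0,1)$, $\delta\le1/10$, $v,k\ge1$ and $n\ge C(\epsilon,\delta)v$,*

$$\tfrac1{20}\min\{b(\epsilon),\sqrt{v/k}\}\le B\le C_0\delta^{-2}\min\{b(\epsilon),\sqrt{v/k}\}.$$

*Proof.* Part (i) follows from Theorem 2 and from Theorem 1 with $H=1$. The lower bound in (ii) is Proposition 1.

By Markov's inequality, the mean of the anchors satisfies (4) with $r=\{v/(k\delta)\}^{1/2}$. It remains to prove that $B=O(b(\epsilon)/\delta^2)$. For $\epsilon>1/4$ this follows from (5), (7) and Proposition 2, the last two applied with $\delta/2$.

For $\epsilon\le1/4$, take $m=1$ and $\zeta=\epsilon/16$, and return the mean $\tilde\mu$ of any plausible $\tilde\theta$. Let $D=\|\tilde\mu-\mu\|_\Sigma$. Some half-space with $\tilde\mu$ on its boundary has $P_\theta$-probability $\Phi(D)$, and its complement has $P_{\tilde\theta}$-probability $1/2$. If $\theta$ is plausible, (6) gives $\Phi(D)-1/2\le3\epsilon/2$. By concavity,

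$$\Phi(5\epsilon)-1/2\ge4\epsilon\{\Phi(5/4)-1/2\}>3\epsilon/2.$$

Hence $D\le5\epsilon\le5b(\epsilon)$. □

In particular, with one anchor and $\epsilon\ge1/2$, the minimax error has order $\min(1/\gamma,\sqrt v)$ at fixed confidence. If the target holds a fraction at most $\min(1/2,v^{-1/2})$ of the data, no trimming rule improves on the anchor itself by more than a constant factor in the worst case.

### 5.2 Random starts

When no trusted points are available, anchors can be drawn from the data, giving one candidate per start. The same threshold governs this problem. The reduction below is that of Charikar et al. (2017).

**Theorem 4** *Fix $\epsilon,\delta\in(0,1)$. Consider lists, computed without anchors, that contain a point with error at most $r$ with probability at least $1-\delta$, for all $\theta$ and $G_1$. If $r>b(\epsilon)$, such a list exists with length at most $C$ whenever $n\ge Cv$, where $C=C(\epsilon,\delta,r)$. If $r<b(\epsilon)$, then for every $n$ the maximum length of such a list is at least*

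$$(1-\delta)\exp\{v\sigma^2(1-r/b(\epsilon))^2/2\}.$$

*Proof.* The lower bound is Theorem 1 with $k=0$.

For the upper bound, take the estimator of Theorem 2 with failure probability $\delta/4$ and a fixed number $k$ of anchors. Set aside $H=\lceil2\gamma^{-k}\log(2/\delta)\rceil$ disjoint $k$-tuples of observations. Run the estimator on the remaining sample, using each tuple in turn as the anchors.

By Markov's inequality, with probability at least $1-\delta/2$ the remaining sample is one for which genuine anchors succeed with probability at least $1/2$. Since $G\ge\gamma P_\theta$, each tuple then succeeds independently with probability at least $\gamma^k/2$. All of them fail with probability at most $\delta/2$. □

### 5.3 Comparison with unanchored estimators

Without anchors, the minimax bias of a single estimate of a univariate normal mean is $\Phi^{-1}\{1/(2\gamma)\}$ for $\epsilon<1/2$, and the median attains it (Huber, 1964). The underlying two-point argument makes this a lower bound in every dimension, even for known $\Sigma$. The table compares it with (3).

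| $\epsilon$ | 0.10 | 0.25 | 0.40 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|
| Huber's bound | 0.140 | 0.431 | 0.967 | $\infty$ | $\infty$ | $\infty$ |
| $b(\epsilon)$ | 0.108 | 0.311 | 0.589 | 0.848 | 2.23 | 5.98 |

As $\epsilon\to0$ we have $b(\epsilon)\sim\epsilon$, against $\sqrt{\pi/2}\,\epsilon$ for Huber's bound. As $\epsilon\to1$ we have $b(\epsilon)\sim e^{-1/2}/(1-\epsilon)$. With $\Sigma$ known and $n$ large enough, the anchored bias can be made arbitrarily small (Chen et al., 2025). The whole of $b(\epsilon)$ is therefore the cost of not knowing the shape of the target.

## 6 Concluding remarks

We have found the smallest bias that anchoring can guarantee at the normal model when the anchors are numerous but few relative to the dimension. A least favourable case is one in which the contaminated distribution is itself exactly normal, so that no diagnostic based on the sample can reveal the contamination.

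The assumption that $G_1$ does not depend on the anchors cannot be dropped. Let $\epsilon\ge1/2$, $\Sigma=I$ and $\mu\sim N(0,I)$. Draw $\tilde\mu$ independently from the posterior of $\mu$ given the anchors, and arrange that $G=(P_{(\mu,I)}+P_{(\tilde\mu,I)})/2$. The two means are then exchangeable given all the data. With probability at least $1/2$, any estimate has error at least $|\mu-\tilde\mu|/2$. Since $\mu-\tilde\mu\sim N(0,2I/(k+1))$, this is of order $\sqrt{v/k}$.

Dependence on the anchor also affects the breakdown claim in Proposition 3 of Cerioli et al. (2019), which we have not used. Consider the anchored minimum covariance determinant estimator in dimension $v\ge2$, retaining $h\ge2v$ points. Suppose that the good points are in general position and differ from the anchor. Choose a hyperplane through the anchor that misses them. In it, place $h$ outliers in general position, surrounding the anchor and with an arbitrarily remote mean. They form the only $h$-subset with zero covariance determinant, so the estimator returns their mean. For this objective, the claim therefore needs further conditions once at least half of the data are trimmed.

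Several questions remain. Our procedure needs an upper bound on $\epsilon$, and its constants are large. We do not know whether $b(\epsilon)$ can be approached in polynomial time. The exact minimax constants for a single anchor, for $k$ proportional to $v$, and for the scatter matrix are also not determined here.

## References

Cerioli, A., A. Farcomeni, and M. Riani (2019). Wild adaptive trimming for robust estimation and cluster analysis. *Scandinavian Journal of Statistics 46*, 235–256.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. In *Proceedings of the 49th ACM Symposium on Theory of Computing*. arXiv:1611.02315.

Chen, Z., S. Compton, D. Kane, and J. Li (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.

Diakonikolas, I., D. M. Kane, J. C. H. Lee, A. Pensia, and T. Pittas (2023). A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966.

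Diakonikolas, I., D. M. Kane, and A. Stewart (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *Proceedings of the 50th ACM Symposium on Theory of Computing*. arXiv:1711.07211.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning 18*, 131–148.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics 35*, 73–101.

Ivkov, M. and P. K. Kothari (2022). List-decodable covariance estimation. In *Proceedings of the 54th ACM Symposium on Theory of Computing*. arXiv:2206.10942.

Lopuhaä, H. P. and P. J. Rousseeuw (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *The Annals of Statistics 19*, 229–248.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.
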